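\documentclass{article}

\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Perimeter surveillance with bounded border estimates\\ converges in polylogarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the perimeter surveillance algorithm of Kingston, Beard, and Holt, $n$ drones patrol the unit interval at unit speed. Each has estimates of the two borders and of the number of drones on either side of it, and these are shared only when drones meet. Avigad and van Doorn determined how long synchronization takes once all estimates are correct. They left open how long it takes to correct the estimates, and only a bound linear in $n$ has been available.

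We show that if the true borders and all initial estimates of them lie in an interval of length $L$, and estimated perimeters always have positive length, then the drones are synchronized in time $O(L\log^2 n)$. The initial counts are arbitrary, and so are the choices that the algorithm leaves open. If, in addition, no drone underestimates the number of drones on either side of it, the time is $O(L\log n)$. For fixed $L$ this second bound is optimal up to a constant factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Kingston, Beard, and Holt \cite{kbh} proposed in 2008 a decentralized algorithm by which a team of drones divides a linear perimeter into equal parts. The borders of the perimeter can move and drones can be added or lost, so what a drone believes about them may be out of date. The question is how quickly the team recovers once the changes stop. Recovery has two phases. In \emph{phase 1} correct information reaches every drone, and in \emph{phase 2} the drones settle into their own parts of the perimeter. Taking the time for one traversal of the perimeter as the unit, Kingston et al.\ argued that the phases last at most 3 and 2 units of time, for any number $n$ of drones.

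In 2019, Davis, Humphrey, and Kingston \cite{dhk} refuted the first of these bounds with a model checker. Avigad and van Doorn \cite{avd} then proved the second in the sharp form $2-1/n$, and their proof was mechanized by Greve, Davis, and Humphrey \cite{gdh}. Avigad and van Doorn also showed that phase 1 can last almost $4-1/n$ units of time, and they left the problem of an upper bound open. Since neighbors meet at least once per unit of time, phase 1 ends within time $n+O(1)$. As they point out, one can imagine the drones regrouping and flying back and forth about $n$ times, and to exclude this one has to combine the combinatorics of the meetings with the algebra by which drones compute their intervals. They obtained an algebraic obstruction in a simplified model, and observed that it fails for the actual algorithm. We know of no earlier sublinear upper bound on phase 1, even when the borders are known and only the counts are wrong.

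We prove a polylogarithmic bound for the actual algorithm, provided that the estimates of the borders are bounded. If they lie, together with the true borders, in an interval of length $L$, the drones are synchronized in time $O(L\log^2 n)$. If moreover no count is too low, the bound is $O(L\log n)$, which is the right order for fixed $L$. The idea is to follow the estimates rather than the drones. Apart from small errors, the leading copy of an estimate can be carried backward only by the leading copy of an estimate traveling the other way. We show that this happens at a given point only a bounded number of times per estimate, on average. It follows that the number of estimates in transit decays exponentially.

Section~\ref{sec:problem} describes the model and states the results. Section~\ref{sec:fronts} studies the motion of a single estimate, and Section~\ref{sec:upper} contains the counting argument and the proofs of the upper bounds. Section~\ref{sec:lower} shows that a factor of $\log n$ is necessary.

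\section{The problem}
\label{sec:problem}

We use the model of \cite{avd}. There are $n\ge 2$ drones, at positions $x_1\le\dots\le x_n$ in $[0,1]$, each moving left or right at unit speed. A drone has a left estimate $(a,\ell)$ and a right estimate $(b,m)$. The real numbers $a$ and $b$ are where it believes the borders to be, and the nonnegative integers $\ell$ and $m$ are the numbers of drones it believes to be on its left and right. It divides $[a,b]$ into $\ell+m+1$ equal parts and regards part number $\ell+1$ as its own interval.

When an estimate is passed to a neighbor, its count goes up by one. We can avoid this bookkeeping by representing the estimates of drone $i$ by two points in the plane, its \emph{left point} and its \emph{right point}:
\[
 (u,a)=(i-1-\ell,\ a),\qquad (v,b)=(i+m,\ b).
\]
Passing an estimate now amounts to copying a point. The correct points are $(0,0)$ and $(n,1)$. The \emph{line} of a drone is the affine function whose graph joins its two points,
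\begin{equation}
\label{eq:line}
 \lambda(k)=\frac{a(v-k)+b(k-u)}{v-u}.
\end{equation}
Drone $i$ believes that its interval is $[\lambda(i-1),\lambda(i)]$, so the slope of $\lambda$ is the estimated length of that interval. \emph{We assume throughout that every line held by a drone has positive slope.} Otherwise the drone would have no interval to patrol. The assumption holds, for instance, if every drone starts strictly between its own estimates of the borders.

The algorithm runs as follows. The drones at a given position form a \emph{group}. All members of a group at once adopt the left point of its first member and the right point of its last member. A group at a border replaces the corresponding point by the correct one and turns around. Two neighbors $k$ and $k+1$ in a group escort each other to their common endpoint $\lambda(k)$, where they \emph{part}, with $k$ going left and $k+1$ going right. A drone that is alone and not at a border keeps its direction. A drone that is strictly inside its own interval and is together with both neighbors cannot escort both, and the algorithm does not say which it should choose. We allow either choice on each occasion. Only finitely many events (meetings, partings, and turns) occur in any bounded period \cite[Section 2]{avd}. When we say what a drone holds at the time of an event, we mean after the exchange.

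It is convenient to regard the borders as stationary neighbors of drones $1$ and $n$, numbered $0$ and $n+1$. A drone that reaches a border parts from it immediately. We need two properties of the motion.
\begin{itemize}
\item[(A)] A drone turns left only when it is together with its right neighbor, and turns right only when it is together with its left neighbor.
\item[(B)] Suppose $k$ and $k+1$ are together at $x$, with line $\lambda$. If both leave to the right, then $x<\lambda(k)$. If both leave to the left, then $x>\lambda(k)$. If they part, then $\lambda(k-1)<x<\lambda(k+1)$.
\end{itemize}
For the last assertion, note that they can part at a position $x>\lambda(k)$ only because $k+1$ chooses to escort $k+2$ to the right, and then $x<\lambda(k+1)$. The case $x<\lambda(k)$ is symmetric. At a border, $x=\lambda(k)$.

The drones are \emph{synchronized} at time $t$ if from then on each drone $i$ stays in $[(i-1)/n,\,i/n]$. For phase 2 we rely on the following result.

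\begin{theorem}[Avigad and van Doorn {\cite[Theorem 2.1]{avd}}]
\label{thm:phase2}
If all drones have correct estimates at time $t$, they are synchronized at time $t+2-1/n$.
\end{theorem}

The \emph{width} of a start configuration is the length of the smallest interval containing $0$, $1$, and all the initial values of $a$ and $b$. In the intended application, these values are former positions of the borders. The width is then bounded as long as the borders have moved within a stretch comparable in length to the present perimeter. We write $\log$ for the logarithm to base 2. Our main result is the following.

\begin{theorem}
\label{thm:main}
From any start configuration of width at most $L$, all drones have correct estimates and are synchronized by time $150\,L\log^2(8n)$.
\end{theorem}

One logarithm can be removed when the estimated intervals are short.

\begin{theorem}
\label{thm:short}
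Let $L\ge1$, and suppose no drone ever estimates its own interval to be longer than $L/n$. Then all drones have correct estimates and are synchronized by time $100\,L\log(8n)$. In particular, this holds if the start configuration has width at most $L$ and no drone initially underestimates the number of drones on either side of it.
\end{theorem}

\noindent The condition on the counts holds, for example, when a team with correct counts loses any number of its members. We have not tried to optimize the constants, but the dependence on $n$ in Theorem~\ref{thm:short} cannot be improved.

\begin{theorem}
\label{thm:lower}
For every $n\ge4$ there is a start configuration of width $1$, with no count underestimated, from which neither the end of phase 1 nor synchronization occurs before time $\frac12\ln n-1$.
\end{theorem}

\noindent So for fixed $L\ge 1$, the worst-case time over start configurations of width at most $L$ with no underestimated counts is $\Theta(\log n)$.

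\section{Following the estimates}
\label{sec:fronts}

We begin with the motion of two neighbors. The first part of the next lemma is essentially \cite[Lemma 3.5]{avd}.

\begin{lemma}
\label{lem:meet}
Two neighboring drones are together at least once in every closed time interval of length $1$, and each border is visited in every closed time interval of length $2$.

After drones $k$ and $k+1$ part, each turns exactly once before they next meet. If $k+1$ moves right for time $\rho$ before its turn, then at the meeting $k$ has been moving right for exactly time $\rho$.
\end{lemma}

\begin{proof}
By (A), while the two drones are apart, $k$ cannot turn left and $k+1$ cannot turn right. So each turns at most once, and between them they cover a distance of less than $2$. Likewise, drone 1 covers a distance of less than 2 while it avoids the left border, and symmetrically for drone $n$.

After a parting, the distance between the drones decreases only when both have turned. Suppose $k$ turns after time $\rho'$ and they meet after time $\tau$. Their displacements $\tau-2\rho'$ and $2\rho-\tau$ are equal, so $\tau-\rho'=\rho$.
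\end{proof}

From time 2 on, therefore, drone 1 has the correct left point and drone $n$ has the correct right point. In this section and the next we reset the clock so that this is true from time 0.

Different drones may happen to start with equal points, so we attach labels that record where a point came from. At time 0, each member of a group $\{i,\dots,k\}$ gets the \emph{left label} $i$ and the \emph{right label} $k$. Labels are copied along with the points. Each border holds the labels that the adjacent drone had on its latest visit, or at time 0 if there has been no visit. Drones never copy labels from a border. Write $p_i$ and $q_i$ for the left and right labels held by $i$. The following facts are immediate by induction on events.
\begin{itemize}
\item For each drone, $p_i\le i\le q_i$. Both $p_i$ and $q_i$ are nondecreasing in $i$, for $0\le i\le n+1$.
\item As time passes, $p_i$ can only decrease and $q_i$ can only increase. A label that no drone holds is never held by a drone again.
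\item While $k$ and $k+1$ are apart, $p_{k+1}$ and $q_k$ do not change. So these are the labels that the two shared when they last parted.
\end{itemize}

The left label $p$ names a point $(u_p,a_p)$ with $u_p\le p-1$, and the right label $q$ names a point $(v_q,b_q)$ with $v_q\ge q$. We write $\lambda_{pq}$ for the line through them. The \emph{span} of a drone with labels $(p,q)$ is $q-p+1$. It never decreases, and a drone of span $n$ has correct estimates. If the width is at most $L$, then
\begin{equation}
\label{eq:slope}
 \text{slope of }\lambda_{pq}=\frac{b_q-a_p}{v_q-u_p}\le\frac{L}{q-p+1}.
\end{equation}

Left labels spread to the right, and right labels spread to the left. Drone $k$ is the \emph{front} of the left label $p$ if $p_k=p<p_{k+1}$. Drone $i$ is the \emph{front} of the right label $q$ if $q_{i-1}<q=q_i$. We distinguish the two kinds of front even when one drone plays both roles. A label loses its front, permanently, when it reaches the far border or when no drone holds it any longer. Until then the role of front is handed on within groups, toward higher indices for a left label and toward lower indices for a right label. So a front traces a continuous path at unit speed, and its span never decreases. A group contains at most one front of each kind. We say that the front of a left label moves \emph{forward} when it moves right and \emph{backward} when it moves left. For a right label it is the other way around.

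For the rest of the section, fix $t_0\ge0$ and $I>0$, and assume that
\begin{equation}
\label{eq:standing}
 \text{every line held at a time } t\ge t_0 \text{ has slope at most } I.
\end{equation}
Each of the lemmas below has a mirror image, which we use without further comment. The next one says that a drone that learns nothing new does not go far.

\begin{lemma}
\label{lem:short}
Let $0\le k<n$. Suppose $k$ and $k+1$ part at position $y$ with right label $q$, and $k+1$ next turns at time $\tau$ and position $z$, where $\tau+z\ge t_0+3$. If $k+1$ still holds $q$ at time $\tau$, then $z-y<3I$.
\end{lemma}

\begin{proof}
We use downward induction on $k$. From the parting through time $\tau$, drone $k+1$ keeps both of its labels, and hence its line $\lambda$. By (B) we have $y>\lambda(k-1)$, so we are done if $z\le\lambda(k+2)$. This covers the case $k+1=n$, in which $z=1=\lambda(n)$.

Suppose then that $k+1<n$ and $z>\lambda(k+2)$. By (A), drones $k+1$ and $k+2$ are together at time $\tau$. They were apart just before, since by (B) they cannot travel right together beyond $\lambda(k+1)$. Let $y'$ be the position at which they last parted. Their right label at that parting was $q$, because the right label of $k+1$ did not change while they were apart. Drone $k+2$ then turned, at some time $\tau'$ and position $z'$, and moved left until time $\tau$. Hence $\tau'+z'=\tau+z$. It holds $q$ at the parting and at time $\tau$, and so also at time $\tau'$. The induction hypothesis gives $z'-y'<3I$. By Lemma~\ref{lem:meet}, at time $\tau$ drone $k+1$ has been moving right for exactly time $z'-y'$. Thus $z-y\le z'-y'<3I$.
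\end{proof}

We can now say what it takes to move a front backward.

\begin{lemma}
\label{lem:back}
Let $t\ge t_0+4$ be a time at which no event occurs. Suppose the group $\{i,\dots,k\}$ is at position $x$ and moving left, with line $\lambda$, and $k$ is the front of its left label. Then $i<k$ and $x>\lambda(k-1)$. If $x\ge\lambda(k-1)+3I$, then $i$ is the front of its right label.
\end{lemma}

\begin{proof}
Let $(p,q)$ be the labels of the group. Drone $i$ last turned at a time $\tau\ge t-1$ and a position $z\ge x$. It has been apart from $i-1$ throughout $[\tau,t]$, since on parting from $i-1$ it would have moved right. So its left label at time $\tau$ was already $p$. By (A) it was then together with $i+1$, which received $p$. Hence $i$ is not the front of $p$. This gives $i<k$, and (B) gives $x>\lambda(k-1)$.

Suppose $i$ is not the front of $q$, so that $q_{i-1}=q$. Then $i-1$ and $i$ last parted with the labels $(p,q)$, at a position $y<\lambda(i)$. The next turn of drone $i$ was the one at time $\tau$, when it still held $q$. By Lemma~\ref{lem:short},
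\[
 x\le z<y+3I<\lambda(i)+3I\le\lambda(k-1)+3I. \qedhere
\]
\end{proof}

In the situation of Lemma~\ref{lem:back}, we call the backward motion of the front \emph{deep} if $x\ge\lambda(k-1)+3I$, and \emph{shallow} otherwise. Symmetrically, if drone $i$ is the front of a right label and is moving right, then $x<\lambda(i)$, and the motion is deep if $x\le\lambda(i)-3I$. A front in deep backward motion is always accompanied by a front of the other kind, which is moving forward.

\section{An upper bound on phase 1}
\label{sec:upper}

We continue to assume (\ref{eq:standing}). Fix a positive integer $W\le n$, and call a drone, group, or front \emph{young} if its span is less than $W$. Our goal is to bound the time until no drone is young.

Let $t_2>t_1\ge t_0+4$, and let $N$ be the number of young fronts at time $t_1$. Each of them remains young for an initial part of the period $[t_1,t_2]$, and no other front is young during this period. We will bound the total time for which they remain young, independently of $t_2$. Shallow motion is easy to account for.

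\begin{lemma}
\label{lem:shallow}
After time $t_1$, each front spends at most time $3IW$ in shallow backward motion while it is young.
\end{lemma}

\begin{proof}
Consider the front of the left label $p$. As long as this front is drone $k$, that drone is apart from $k+1$. So its line $\lambda$ does not change, and it cannot turn left. It therefore passes leftward through the interval from $\lambda(k-1)$ to $\lambda(k-1)+3I$ at most once. While the front is young we have $p\le k\le q_k<p+W$, so $k$ takes at most $W$ values.
\end{proof}

To deal with deep motion, we watch a single point. Fix $x\in(0,1)$ such that no event takes place at $x$ up to time $t_2$, and no drone is at $x$ at time $t_1$ or $t_2$. This excludes only finitely many points. A \emph{crossing} is a passage through $x$, during $[t_1,t_2]$, of a group that contains at least one front. It is young if the group is young. A young crossing is \emph{free} if no front in it is moving backward. Otherwise it is \emph{shallow} or \emph{deep}, according to the motion of its unique backward front. These three terms will apply only to young crossings. Let $F$, $S$, and $D$ be the numbers of free, shallow, and deep crossings.

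Young fronts pass $x$ backward exactly $S+D$ times. They pass it forward at least $F+D$ times, by Lemma~\ref{lem:back}. The passages of each front alternate in direction, so $F+D\le S+D+N$. That is,
\begin{equation}
\label{eq:free}
 F\le S+N.
\end{equation}

It remains to bound $D$. Say that a deep crossing is \emph{final} if it is the last deep crossing of at least one of its two fronts. There are at most $N$ final crossings.

\begin{lemma}
\label{lem:next}
Let $e$ be a deep crossing that is not final, in which the group $\{i,\dots,k\}$ moves left with labels $(p,q)$. Let $p'>p$ be the left label of $k+1$ at that time. Then the next crossing $e'$ is young. If $e'$ is deep, then its group moves left and has left label $p'$, and the left neighbor of the group has right label $q$.
\end{lemma}

\begin{proof}
We first show that no later deep crossing has the labels $(p,q)$. The next time the front of $q$ passes $x$, it is moving backward and has some index $j\le i$. By Lemma~\ref{lem:back}, its line then takes a value greater than $x$ at $j$. But $\lambda_{pq}(j)\le\lambda_{pq}(k-1)<x$. So by then its left label is less than $p$, and it remains so. Since $e$ is not final, it follows that the front of $p$ takes part in a later deep crossing with a right label $q^*>q$. That crossing is young, so $q^*-p+1<W$.

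Now consider the two neighbors $j$ and $j+1$ that are currently on opposite sides of $x$, and the pair of labels $(p_{j+1},q_j)$. This pair does not change while no drone passes $x$. Nor does it change when a group without a front passes $x$. So it equals $(p',q)$ from $e$ until $e'$.

Suppose $e'$ goes right. Then its group has right label $q$, and the right neighbor of the group has left label $p'$. The front of $p$ is in the group or to its left, so the left label of the group is at least $p$. Hence $e'$ is young. If $e'$ were deep, the group would contain the front of its left label, and that label would be less than $p'$. No label strictly between $p$ and $p'$ has been held since $e$. So $e'$ would have the labels $(p,q)$, which we have ruled out.

Suppose $e'$ goes left. Then its group has left label $p'$, and the left neighbor of the group has right label $q$. So the right label of the group is either $q$ or the least right label above $q$ that is still held. In both cases it is at most $q^*$. Since $p'>p$, the crossing $e'$ is young.
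\end{proof}

Let $e$ be a deep crossing that is not final, and suppose that the next crossing $e'$ is also deep and not final. Let $e''$ be the next crossing made by the forward front of $e'$. That front is then moving backward, and it is still young because $e'$ is not final. So $e''$ is shallow or deep. We call $e$ \emph{regular} if all these conditions hold and $e''$ is deep. The \emph{type} of a regular crossing $e$ consists of its direction and the labels of the forward fronts of $e$ and $e'$.

The algebra of the estimates enters only in the next lemma. At $e'$, the second forward label carries along a front that the first did not carry as far as $x$. At $e''$ the comparison between the two labels is reversed. We show that it cannot keep reversing. The comparison is the one in the first proof of \cite[Theorem 5.1]{avd}, except that we keep track of its dependence on the index of the drone.

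\begin{lemma}
\label{lem:three}
There are at most three regular crossings of each type.
\end{lemma}

\begin{proof}
By symmetry, consider leftward crossings whose type has the right labels $q<q'$. Define an affine function of $j$ by
\[
 \Delta(j)=(b_{q'}-x)(v_q-j)-(b_q-x)(v_{q'}-j).
\]
It depends only on the type and on $x$. For a left label $s\le q$, equation (\ref{eq:line}) gives
\[
 (v_q-u_s)\bigl(\lambda_{sq}(j)-x\bigr)=(a_s-x)(v_q-j)+(b_q-x)(j-u_s),
\]
and likewise for $q'$. Eliminating $a_s$, we obtain
\begin{equation}
\label{eq:delta}
\begin{split}
 (j-u_s)\,\Delta(j)={}&(v_q-j)(v_{q'}-u_s)\bigl(\lambda_{sq'}(j)-x\bigr)\\
 &-(v_{q'}-j)(v_q-u_s)\bigl(\lambda_{sq}(j)-x\bigr).
\end{split}
\end{equation}

Let $e$ be a regular crossing of this type, with notation as in Lemma~\ref{lem:next}. Let $i'$ and $i''$ be the indices of the front of $q'$ at $e'$ and $e''$. This front turns right in between, and by (A) it can do so only by being handed on. So $i''<i'$. We claim that
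\begin{equation}
\label{eq:signs}
 \Delta(j)<0 \text{ for some } j\in\{i'-1,\,i'\},\qquad\text{and}\qquad \Delta(i''-2)>0.
\end{equation}

For the first inequality, note that at $e$ drone $k$ has been moving left ever since it last parted from $k+1$. The labels at that parting were $(p',q)$, so (B) gives $\lambda_{p'q}(k+1)>x$. At $e'$, drones $i'$ and $i'+1$ move left together, so $\lambda_{p'q'}(i')<x$. We have $i'\ge k+1$ because $p'>p$. Put $j=\max(k+1,\,i'-1)$. Since the lines are increasing,
\[
 \lambda_{p'q'}(j)<x<\lambda_{p'q}(j).
\]
Drones $k+1$ and $i'-1$ have both held $q$, so $j\le v_q$. Also $u_{p'}<k+1\le j<i'+1\le v_{q'}$. Now (\ref{eq:delta}) with $s=p'$ shows that $\Delta(j)<0$.

For the second inequality, we first check that $i''-1$ holds $q$ at $e''$. The front of $q$ passes $x$ again after $e$, since $e$ is not final. It cannot do so before $e''$, because it stays to the left of the front of $q'$. So $q$ is still held at $e''$. No label strictly between $q$ and $q'$ has been held since $e'$, so indeed $i''-1$ is a drone holding $q$.

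Let $s$ be the left label at $e''$. Drones $i''-1$ and $i''$ last parted with the labels $(s,q)$, and $i''$ has been moving right ever since. By (B), and because $e''$ is deep,
\[
 \lambda_{sq}(i''-2)<x\le\lambda_{sq'}(i'')-3I<\lambda_{sq'}(i''-2).
\]
For $j=i''-2$ we have $j<v_q$ and $j<v_{q'}$, so the right side of (\ref{eq:delta}) is positive. We also have $j\ge u_s$, since drone $i''-1$ has held $s$. Hence $\Delta(j)>0$, and (\ref{eq:signs}) is proved.

By (\ref{eq:signs}), the function $\Delta$ has a unique zero $j_0$, and $i''-2<j_0<i'$ for every regular crossing of this type. Suppose there were four of them, with indices $i'_h$ and $i''_h$ for $h=1,\dots,4$, in order of time. The index of the front of $q'$ never increases, so
\[
 i''_1\ge i'_2>i''_2\ge i'_3>i''_3\ge i'_4.
\]
Then $j_0<i'_4\le i''_1-2<j_0$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:total}
The times for which the $N$ fronts remain young during $[t_1,t_2]$ add up to at most $(19+24IW)N$.
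\end{lemma}

\begin{proof}
We first count types. Consider the right labels whose fronts are young at time $t_1$. The two labels in a leftward type belong to this set, and at some time they are consecutive among its members that are still held. Labels only disappear, and each disappearance creates at most one new consecutive pair. So the number of leftward types is at most twice the size of the set. Adding the rightward types gives at most $2N$ types, and hence at most $6N$ regular crossings.

By Lemma~\ref{lem:next}, a deep crossing $e$ that is not regular falls under one of four cases:
\begin{itemize}
\item $e$ is final;
\item $e'$ is free or shallow;
\item $e'$ is deep and final;
\item $e''$ is shallow.
\end{itemize}
The crossing $e'$ determines $e$. The crossing $e''$ determines $e'$, which is the previous crossing of its backward front. So the four cases account for at most $N$, $F+S$, $N$, and $S$ crossings. With (\ref{eq:free}), we get
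\[
 D\le 8N+F+2S\le 9N+3S.
\]
Young fronts therefore pass $x$ backward at most $9N+4S$ times.

Now integrate over $x\in(0,1)$. Fronts move at unit speed, so the integral of the number of backward passages is the total time that young fronts spend moving backward. Likewise the integral of $S$ is their total time in shallow backward motion, which is at most $3IWN$ by Lemma~\ref{lem:shallow}. So the total backward time is at most $(9+12IW)N$. Since a front stays in $[0,1]$, its forward time exceeds its backward time by at most 1. The lemma follows.
\end{proof}

Lemma~\ref{lem:total} concerns only fronts. Once the young fronts are gone, the other young drones soon follow.

\begin{lemma}
\label{lem:cleanup}
If no front is young at time $t\ge t_0+4$, then no drone is young at time $t'=t+2+6IW$.
\end{lemma}

\begin{proof}
Suppose drone $j$ is young at time $t'$, with labels $(p,q)$. Since $W\le n$, either $p>1$ or $q<n$, and by symmetry we may assume $p>1$. Drone $j$ already held $q$ at time $t$. Otherwise, when it acquired $q$, its group would have contained the front of $q$ and had a left label at least $p$, and that front would have been young.

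Let $i$ be the first drone whose left label at time $t$ is at least $p$. Then $1<p\le i\le j\le q$. Drone $i-1$ holds $q$ at time $t$, since otherwise the front of $q$ would be one of $i,\dots,j$ and would be young. By monotonicity of the labels, drones $i-1,\dots,j$ all hold $q$ throughout $[t,t']$.

Put $\tau_{i-1}=t$. For $i-1\le k<j$, let $\tau_{k+1}$ be the first time, at or after $\tau_k$, at which $k$ and $k+1$ are together. The left label of drone $k$ at time $\tau_k$ is less than $p$, so $\tau_j>t'$. Let $\eta_k$ be the sum of $\tau_k$ and the position of drone $k$ at that time. We show by induction that
\[
 \eta_k\le t+1+6I(k-i+1).
\]
As $j-i+1<W$, this gives $\tau_k\le t'-1$ for all $k\le j$, a contradiction.

The case $k=i-1$ is clear. Assume the bound for $k$, so that $\tau_{k+1}\le t'$ by Lemma~\ref{lem:meet}. If $k$ and $k+1$ are together at time $\tau_k$, then $\eta_{k+1}=\eta_k$. Otherwise they last parted at some time $\tau\ge t-1$ and position $y$, with right label $q$. The sum of time and position never decreases along the path of a drone, so $\tau+y\le\eta_k$. Drone $k+1$ turns before time $\tau_{k+1}$, and so it still holds $q$ when it turns. By Lemma~\ref{lem:short} it moves right for less than time $3I$, and it then moves left until $\tau_{k+1}$. Hence $\eta_{k+1}<\tau+y+6I\le\eta_k+6I$.
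\end{proof}

\begin{lemma}
\label{lem:stage}
Suppose every line held from time $t_0$ on has slope at most $I$, and let $1\le W\le n$. Then every drone has span at least $W$ by time $t_0+48(1+IW)\log(8n)$.
\end{lemma}

\begin{proof}
Let $H=38+48IW$. By Lemma~\ref{lem:total} with $t_2=t_1+H$, at most half of the fronts that are young at a time $t_1\ge t_0+4$ are still young at time $t_1+H$. There are at most $2n$ fronts, so none is young at time $t_0+4+(\lfloor\log n\rfloor+2)H$. Now apply Lemma~\ref{lem:cleanup}, and note that $6+6IW\le H\le48(1+IW)$.
\end{proof}

Both upper bounds follow. In each case we add 2 units of time for resetting the clock, and 2 more for phase 2, by Theorem~\ref{thm:phase2}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At time 0 all spans are at least 1. Suppose that at time $t_0$ they are all at least $R$. By (\ref{eq:slope}), we can apply Lemma~\ref{lem:stage} with $I=L/R$ and $W=\min(2R,n)$. Since $L\ge1$, we have $1+IW\le3L$, so all spans are at least $W$ after a further time of $144L\log(8n)$. After $\lceil\log n\rceil$ such steps every span is $n$, and all estimates are correct. The total time to synchronization is at most
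\[
 4+144L\lceil\log n\rceil\log(8n)\le150L\log^2(8n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Apply Lemma~\ref{lem:stage} once, with $t_0=0$, $I=L/n$, and $W=n$. The total time is at most $4+96L\log(8n)\le100L\log(8n)$. If no count is underestimated at the start, then every left point has $u\le0$ and every right point has $v\ge n$. With width at most $L$, every slope is then at most $L/n$.
\end{proof}

\section{A lower bound}
\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Like the examples in \cite[Section 4]{avd}, the construction uses very large counts, and it has the drones regroup in pairs, a pattern discussed in \cite[Section 5]{avd}. Here, however, the pairs are spread evenly along the perimeter. Each round of regrouping involves one pair fewer than the last, and a round with about $r$ pairs takes time of order $1/r$.

Let $R=\lfloor n/2\rfloor-1$, and let $K$ be a large integer. For $0\le s\le R$, define the points
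\[
 A_s=(-Ks,\ 0),\qquad B_s=(n+Ks,\ 1).
\]
The points $A_0$ and $B_0$ are correct. The others have the correct border and too large a count. Start drones $2s+1$ and $2s+2$ together at position $s/R$, holding $A_s$ and $B_{R-s}$. If $n$ is odd, drone $n$ joins the last pair. For $1\le r\le R$, $0\le s\le r$, and $0\le k\le n$, the line through $A_s$ and $B_{r-s}$ satisfies
\[
 \lambda(k)=\frac{k+Ks}{n+Kr}=\frac sr+o(1).
\]
Here and below, $o(1)$ refers to $K\to\infty$ with $n$ fixed.

The rounds are numbered downward, from $R$ to $1$. Define $t_{R,s}=0$ and, for $2\le r\le R$ and $0\le s\le r-1$,
\begin{equation}
\label{eq:times}
 t_{r-1,s}=\max\Bigl(t_{r,s}+\frac{\theta_s}{r},\ \ t_{r,s+1}+\frac{1-\theta_s}{r}\Bigr),
 \qquad\text{where }\theta_s=\frac{s}{r-1}.
\end{equation}
The two fractions are the distances to $s/(r-1)$ from $s/r$ and from $(s+1)/r$.

\begin{lemma}
\label{lem:spacing}
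For $1\le r\le R$ and $0\le s<r$, we have $|t_{r,s+1}-t_{r,s}|<1/r$.
\end{lemma}

\begin{proof}
This is clear for $r=R$. Assume it for $r$. Bounding $t_{r-1,s}$ from below by the second term in (\ref{eq:times}), we get
\[
 t_{r-1,s+1}-t_{r-1,s}\le
 \max\Bigl(\frac{\theta_s+\theta_{s+1}-1}{r},\ \ t_{r,s+2}-t_{r,s+1}+\frac{\theta_s-\theta_{s+1}}{r}\Bigr)<\frac1r.
\]
The bound on the opposite difference is symmetric.
\end{proof}

The \emph{pair} $(r,s)$ consists of drones $k$ and $k+1$, where $k=2s+1+R-r$.

\begin{lemma}
\label{lem:schedule}
For $1\le r\le R$ and $0\le s\le r$, the pair $(r,s)$ is together at position $s/r+o(1)$ at time $t_{r,s}+o(1)$, holding $A_s$ and $B_{r-s}$. From there its right member departs to the right if $s<r$, and its left member departs to the left if $s>0$.
\end{lemma}

\begin{proof}
The case $r=R$ is immediate. Assume the statement for some $r\ge2$. The pair $(r-1,s)$ consists of the right member of $(r,s)$ and the left member of $(r,s+1)$. By Lemma~\ref{lem:spacing}, the times of their departures differ by less than the distance between them. So the two drones meet head on after both have departed. They then hold $A_s$ and $B_{r-1-s}$, and they head for position $s/(r-1)+o(1)$. One of them gets there without turning. If no other drone interferes, they therefore arrive at time $t_{r-1,s}+o(1)$.

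The pair $(r-1,0)$ may meet drones on its left. These all hold $A_0$, so they do not change the line of the pair. By (B), the right member of the pair keeps moving left until its position is $o(1)$, and then departs to the right as required. The pair $(r-1,r-1)$ is symmetric.

The only other possible interference is a meeting between the right member of a pair $(r-1,s)$ and the left member of $(r-1,s+1)$, no later than the arrival of one of these pairs. Consider the earliest such meeting. The two drones parted as the pair $(r,s+1)$, so each has since met its new partner and turned, either to escort it or on parting from it. In both cases the drone is traveling on a straight path, in space and time, through the scheduled arrival of its own pair. The first drone is moving right and the second is moving left. By Lemma~\ref{lem:spacing} for $r-1$, when $K$ is large these two paths cross strictly after both arrivals. This is a contradiction.
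\end{proof}

A maximum is at least an average, so (\ref{eq:times}) gives $t_{r-1,s}\ge\frac12(t_{r,s}+t_{r,s+1})+\frac1{2r}$. For $n\ge4$ it follows that
\[
 t_{1,0}\ge\sum_{r=2}^{R}\frac1{2r}\ge\frac12\ln\frac{R+1}{2}\ge\frac12\ln\frac{3n}{16}>\frac12\ln n-1.
\]
At time $t_{1,0}+o(1)$, drone $R+1$ holds the incorrect point $B_1$. Its position is $o(1)$, which is to the left of its true left endpoint $R/n$. Taking $K$ large enough proves Theorem~\ref{thm:lower}.

\section{Conclusions}

When the estimates of the borders are bounded, the drones cannot shuttle back and forth anything like $n$ times. The algorithm recovers in polylogarithmic time, although not in the constant time originally claimed. The proof never compares a run with a supposed worst case. It only counts passages through a typical point, and this is why the unspecified choices in the algorithm cause no difficulty.

Two questions remain. For bounded width and arbitrary counts, we have placed the worst case between the orders $\log n$ and $\log^2 n$, and we do not know where it lies. The second logarithm appears because the count of young fronts starts afresh each time the spans double. We also do not know whether any dependence on the width is necessary. Our bounds grow linearly with $L$, so they do not improve on the linear bound when the estimated perimeter can be about $n$ times as long as the true one. Removing this dependence would require a different treatment of shallow motion.

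\begin{thebibliography}{9}

\bibitem{avd}
Jeremy Avigad and Floris van Doorn.
Progress on a perimeter surveillance problem.
arXiv:2008.04262, 2020.

\bibitem{dhk}
Jennifer A. Davis, Laura R. Humphrey, and Derek B. Kingston.
When human intuition fails: Using formal methods to find an error in the ``proof'' of a multi-agent protocol.
In \emph{Computer Aided Verification (CAV 2019)}, pages 366--375. Springer, 2019.

\bibitem{gdh}
David Greve, Jennifer Davis, and Laura Humphrey.
A mechanized proof of bounded convergence time for the Distributed Perimeter Surveillance System (DPSS) Algorithm A.
ACL2 Workshop, 2022. arXiv:2205.11697.

\bibitem{kbh}
Derek Kingston, Randal W. Beard, and Ryan S. Holt.
Decentralized perimeter surveillance using a team of UAVs.
\emph{IEEE Transactions on Robotics}, 24(6):1394--1404, 2008.

\end{thebibliography}

\end{document}
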